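# On Fairness and Calibration, One Number per Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration and equal error rates are both natural demands on a risk score, and they rarely hold together. Pleiss, Raghavan, Wu, Kleinberg and Weinberger showed that calibrated classifiers satisfying two distinct equal-cost constraints must be perfect, and that this conclusion survives small violations of the constraints. We give a short proof of both statements. The cost of a calibrated classifier is its total error times the cost of predicting the base rate, so an equal-cost constraint simply prescribes the ratio of the two groups' total errors. The argument identifies exactly what "distinct" must mean and improves the approximate bound. It also recovers the optimality of randomly withholding predictions.

## 1 Introduction

A risk score used on two groups is often expected to be *calibrated* within each: among people who receive the score $p$, a fraction $p$ should be positive instances. One may also ask that its mistakes burden the groups equally. Kleinberg, Mullainathan and Raghavan [5] proved that, when base rates differ, only a perfect score can be calibrated while equalizing both kinds of error.

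Pleiss et al. [6] extended this result to arbitrary non-negative weightings of the two error rates, with weights that may vary by group. Their main theorem says that imperfect calibrated classifiers cannot equalize two distinct costs of this kind. Their proof first relates the two error rates through integral estimates involving the second moment of the score. It then studies four linear constraints on four unknowns, using a rank argument in the exact case and cofactor estimates in the approximate case.

We work instead with one number per group, the sum $s_t$ of its two error rates. One line of algebra shows that a calibrated classifier has cost $\tau_ts_t$, where $\tau_t$ is the cost of always predicting the base rate. For imperfect classifiers, equal cost therefore means
$$s_2/s_1=\tau_1/\tau_2 .$$
The left side does not depend on the cost function, so any two cost functions equalized by the same pair impose the same constraint. This is the whole exact proof. Keeping one remainder term gives the approximate theorem.

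One point in the original statement needs care. The two constraints must be distinct *as constraints on calibrated classifiers*. If they need only differ on arbitrary classifiers, the statement is false (Section 5). We prove that our hypothesis is necessary as well as sufficient, so our theorem covers every choice of base rates and costs for which the conclusion is valid.

## 2 Related Work

**Impossibility results** for calibration and Equalized Odds [3] are due to Kleinberg et al. [5] and, for binary predictions, Chouldechova [1]. Our first step, comparing a group's mean score with its base rate, is taken from [5]. Stewart et al. [8] show that a condition on mean scores can replace calibration in that result. More recently, Smola and Smola [7] obtain exact and approximate forms from the law of total expectation, and Elzayn and Goldin [2] derive the result from a covariance identity. These short arguments concern the two Equalized Odds constraints.

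**General cost constraints** are the subject of [6], whose proof is the only one we know for arbitrary pairs of group-dependent costs. Kim et al. [4] include such constraints in a broader framework of linear systems. For perfectly calibrated classifiers, a factorization equivalent to our equation (2) already appears in [6, Section S2]. It is derived there from second moments and used to find the costliest calibrated classifier, but it is not applied to impossibility. Our contribution is to derive it in one line, with an exact remainder for uncalibrated classifiers, and to use it in place of the four-variable system.

**Total error** is a familiar statistic: $1-s_t$ is the population version of Tjur's coefficient of discrimination [9]. None of our proofs relies on a cited result.

## 3 Problem Setup

We use the model of [6]. Each group $G_t$, for $t=1,2$, is a distribution over pairs $(\mathbf x,y)$ with $y\in\{0,1\}$. Its *base rate* is $\mu_t=\mathbb E[y]\in(0,1)$. A classifier $h_t$, possibly randomized, maps $\mathbf x$ to a score in $[0,1]$. Expectations involving $h_t$ are over $G_t$ and any such randomness.

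**Definition 1.** The *generalized false-positive rate*, *generalized false-negative rate* and *total error* of $h_t$ are
$$c_{fp}(h_t)=\mathbb E[h_t\mid y=0],\qquad c_{fn}(h_t)=\mathbb E[1-h_t\mid y=1],\qquad s_t=c_{fp}(h_t)+c_{fn}(h_t).$$
The classifier is *perfect* if $s_t=0$, or equivalently if $h_t=y$ almost surely.

**Definition 2.** The *calibration gap* of $h_t$ is $\epsilon(h_t)=\mathbb E\bigl|h_t-\mathbb E[y\mid h_t]\bigr|$. The classifier is *calibrated* if $\epsilon(h_t)=0$.

The *bias* $r_t=\mathbb E[h_t]-\mu_t$ is the same expectation without the absolute value. Hence $|r_t|\le\epsilon(h_t)$.

**Definition 3.** A *cost function* $g$ has the form
$$g_t(h_t)=a_t\,c_{fp}(h_t)+b_t\,c_{fn}(h_t),$$
where, for each $t$, the weights $a_t,b_t\ge0$ are not both zero. They may depend on $\mu_t$. The *equal-cost constraint* of $g$ is $g_1(h_1)=g_2(h_2)$.

The *trivial classifier* for $G_t$ always outputs $\mu_t$. Its cost is
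$$\tau_t=a_t\mu_t+b_t(1-\mu_t)>0 .$$
For a second cost function $g'$, we write $a'_t,b'_t,\tau'_t$ for the corresponding quantities.

### 3.1 Characterization of Costs by Total Error

**Lemma 1.** *Every classifier $h_t$ satisfies*
$$c_{fp}(h_t)=\mu_ts_t+r_t,\qquad c_{fn}(h_t)=(1-\mu_t)s_t-r_t,\qquad g_t(h_t)=\tau_ts_t+(a_t-b_t)r_t. \tag{1}$$

*Proof.* Conditioning on $y$ gives
$$\mathbb E[h_t]=(1-\mu_t)\,c_{fp}(h_t)+\mu_t\bigl(1-c_{fn}(h_t)\bigr)=\mu_t+c_{fp}(h_t)-\mu_ts_t,$$
which is the first identity. Subtracting that identity from $s_t$ gives the second, and the third is their weighted sum. ∎

A calibrated classifier has $r_t=0$, so
$$g_t(h_t)=\tau_ts_t. \tag{2}$$
Geometrically, $s_t$ is the classifier's position on the line in the false-positive/false-negative plane that runs from the perfect classifier ($s_t=0$) to the trivial one ($s_t=1$).

## 4 Equalizing Costs While Preserving Calibration

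We first describe what one equal-cost constraint permits and then prove that two are too many. The second part uses only Lemma 1.

**Feasibility and the Withholding Algorithm.** Let $h_1,h_2$ be calibrated, with $g_1(h_1)\ge g_2(h_2)$. As in [6], suppose that no calibrated classifiers of lower cost are available. Accordingly, call a pair $(f_1,f_2)$ *admissible* if both members are calibrated, $g_1(f_1)=g_2(f_2)$, and $g_t(f_t)\ge g_t(h_t)$ for each $t$.

The algorithm of [6] keeps $\tilde h_1=h_1$ and, using an independent coin, sets
$$\tilde h_2(\mathbf x)=\begin{cases}\mu_2&\text{with probability }\alpha,\\ h_2(\mathbf x)&\text{otherwise,}\end{cases}\qquad\text{where }(1-\alpha)\,g_2(h_2)+\alpha\tau_2=g_1(h_1). \tag{3}$$

**Proposition 1** (Optimality of withholding [6]). *An admissible pair exists if and only if $g_1(h_1)\le\tau_2$. In that case $(\tilde h_1,\tilde h_2)$ is admissible and minimizes all four error rates among admissible pairs.*

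The reason is that, under calibration, the cost and both error rates are fixed positive multiples of $s_t$. Section S2 gives the proof and an approximate version.

**Impossibility of a Second Constraint.** Pleiss et al. call two cost functions identical when each one's constraint holds exactly when the other's does. We make explicit the classifiers over which this comparison is made.

**Definition 4.** Cost functions $g$ and $g'$ are *distinct* if some pair of calibrated classifiers, on some groups with base rates $\mu_1,\mu_2$, satisfies one equal-cost constraint but not the other.

**Theorem 1** (Generalized impossibility [6]). *If calibrated classifiers $h_1,h_2$ have equal cost under two distinct cost functions, then both are perfect.*

*Proof.* By (2), the two constraints on a calibrated pair read
$$\tau_1s_1=\tau_2s_2\qquad\text{and}\qquad\tau'_1s_1=\tau'_2s_2 .$$
If $h_1,h_2$ are not both perfect, then $s_1$ and $s_2$ are both positive, and $\tau_1/\tau_2=s_2/s_1=\tau'_1/\tau'_2$. The two equations are then multiples of each other, so the cost functions are not distinct. ∎

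Distinctness is easy to test. Put
$$\Delta=\tau_1\tau'_2-\tau_2\tau'_1 .$$
Section S1 shows that $g$ and $g'$ are distinct exactly when $\Delta\neq0$, and that this is the nonsingularity condition on which the proofs in [6] rest. The assumption $\mu_1\ne\mu_2$ made there is not needed separately. Section 5 explains its role.

**Theorem 2** (Approximate impossibility). *Let $g,g'$ be distinct cost functions with weights at most $M$. Suppose that $\epsilon(h_1),\epsilon(h_2)\le\delta_{cal}$, and that the two groups' costs differ by at most $\delta_{cost}$ under each of $g$ and $g'$. Then, with $\eta=\delta_{cost}+2M\delta_{cal}$,*
$$s_1\le\frac{\tau_2+\tau'_2}{|\Delta|}\,\eta,\qquad s_2\le\frac{\tau_1+\tau'_1}{|\Delta|}\,\eta .$$

The proof is in Section S3 and is as short as that of Theorem 1. Unlike the approximate theorem of [6], this bound does not require rational weights or base rates. When they are rational, it implies that theorem with a smaller constant (Corollary 1).

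## 5 Examples

**Shared Weights.** Suppose both groups use the weights $(a,b)$ in $g$ and $(a',b')$ in $g'$. Expanding gives
$$\Delta=(ab'-a'b)(\mu_1-\mu_2).$$
Thus, when base rates differ, any two non-proportional weightings are distinct, and both theorems apply.

**Equalized Odds.** Take $g_t=c_{fp}$ and $g'_t=c_{fn}$, with $\mu_1\neq\mu_2$. Theorem 1 is then the result of [5]. Since $\tau_t+\tau'_t=1$, Theorem 2 gives
$$c_{fp}(h_t)+c_{fn}(h_t)\le\frac{\delta_{cost}+2\delta_{cal}}{|\mu_1-\mu_2|}.$$
This special case can also be read off from the total-expectation identity in [7].

**Constraints That Coincide under Calibration.** Let $\mu_1=1/3$ and $\mu_2=2/3$, and take
$$g_t=(1-\mu_t)\,c_{fp},\qquad g'_t=\mu_t\,c_{fn}.$$
These costs count false positives and false negatives per group member, and both are allowed in [6]. Their constraints differ on arbitrary classifiers, since $h_1=h_2\equiv0$ satisfies the first and violates the second.

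Yet the two trivial classifiers are calibrated and imperfect, and all four of their costs equal $2/9$. So unequal base rates and linear independence of the two cost constraints do not suffice for impossibility. The step in [6] that declares the cost constraints independent of the calibration constraints needs distinctness in the sense of Definition 4.

## 6 Discussion and Conclusion

Calibration leaves each group's error rates with one degree of freedom, and every cost is proportional to it. One equal-cost constraint fixes the ratio of the groups' total errors. A second either repeats that ratio or forces both errors to zero.

The proofs of Theorems 1 and 2 use the calibration of $h_t$ only through the bound on $|r_t|$. Both theorems therefore hold for any classifiers whose mean scores match, or nearly match, the base rates. As with Equalized Odds [5, 8], weakening calibration to this requirement does not resolve the conflict.

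---

# Supplementary Information

## S1 Distinct Cost Functions

This section checks that our hypothesis is the one used in [6] and that it cannot be weakened. The proofs in [6] rely on the nonsingularity of
$$A=\begin{bmatrix}1&-\frac{\mu_1}{1-\mu_1}&0&0\\0&0&1&-\frac{\mu_2}{1-\mu_2}\\a_1&b_1&-a_2&-b_2\\a'_1&b'_1&-a'_2&-b'_2\end{bmatrix}.$$
We need this matrix only to compare statements.

First, every pair $(s_1,s_2)\in[0,1]^2$ arises from calibrated classifiers. Let the single feature in $G_t$ equal $\mu_t$ with probability $s_t$, independently of $y$, and equal $y$ otherwise. The classifier that outputs this feature is calibrated. Its error rates are $\mu_ts_t$ and $(1-\mu_t)s_t$, so its total error is $s_t$.

**Lemma 2.** *The following are equivalent: (i) $g$ and $g'$ are distinct; (ii) $\Delta\ne0$; (iii) $A$ is nonsingular. If they fail, then on some groups with base rates $\mu_1,\mu_2$, two imperfect calibrated classifiers satisfy both equal-cost constraints.*

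*Proof.* If $\Delta=0$, then by (2) the two constraints agree on all calibrated pairs. So (i) implies (ii).

Next, take calibrated classifiers with $(s_1,s_2)=(\tau_2,\tau_1)/(\tau_1+\tau_2)$. They are imperfect and satisfy the constraint of $g$, and they satisfy that of $g'$ exactly when $\Delta=0$. This shows that (ii) implies (i), and it proves the final claim.

Finally, the vectors annihilated by the first two rows of $A$ are
$$\bigl(\mu_1u_1,\ (1-\mu_1)u_1,\ \mu_2u_2,\ (1-\mu_2)u_2\bigr)^\top,\qquad u_1,u_2\in\mathbb R .$$
The last two rows send such a vector to $\tau_1u_1-\tau_2u_2$ and $\tau'_1u_1-\tau'_2u_2$. These vanish together for some $(u_1,u_2)\neq(0,0)$ exactly when $\Delta=0$. So (ii) and (iii) are equivalent. ∎

## S2 Proof of Optimality and Approximate Optimality

We begin with the approximate statement. The corresponding bounds in [6] have $4\delta_{cal}$ in place of $2\delta_{cal}$.

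**Lemma 3.** *Suppose $\epsilon(h_1),\epsilon(h_2)\le\delta_{cal}$ and $g_2(h_2)\le g_1(h_1)\le\tau_2$. Then some $\alpha\in[0,1]$ satisfies (3), and*
$$g_2(\tilde h_2)=g_1(h_1),\qquad \epsilon(\tilde h_2)=(1-\alpha)\,\epsilon(h_2).$$
*Moreover, if $\epsilon(f_1),\epsilon(f_2)\le\delta_{cal}$ and $g_1(f_1)=g_2(f_2)\ge g_1(h_1)$, then for $t=1,2$,*
$$c_{fp}(f_t)\ge c_{fp}(\tilde h_t)-\frac{2\delta_{cal}}{1-\mu_t},\qquad c_{fn}(f_t)\ge c_{fn}(\tilde h_t)-\frac{2\delta_{cal}}{\mu_t}.$$

*Proof.* Such an $\alpha$ exists because $g_1(h_1)$ lies between $g_2(h_2)$ and $\tau_2$. Conditioning on the coin gives $g_2(\tilde h_2)=(1-\alpha)g_2(h_2)+\alpha\tau_2=g_1(h_1)$.

For the calibration gap we use the standard formula
$$\epsilon(h)=\max_{|\phi|\le1}\mathbb E[\phi(h)(y-h)],$$
which follows by conditioning on $h$ and taking $\phi(h)$ to be the sign of $\mathbb E[y\mid h]-h$. For every measurable $\phi$ with $|\phi|\le 1$,
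$$\mathbb E[\phi(\tilde h_2)(y-\tilde h_2)]=(1-\alpha)\,\mathbb E[\phi(h_2)(y-h_2)]+\alpha\,\phi(\mu_2)\,\mathbb E[y-\mu_2].$$
The last term is zero, so maximizing over $\phi$ gives $\epsilon(\tilde h_2)=(1-\alpha)\epsilon(h_2)$.

Eliminating $s_t$ from (1) shows that every classifier for $G_t$ satisfies
$$\tau_t\,c_{fp}=\mu_t\,g_t+b_tr_t,\qquad \tau_t\,c_{fn}=(1-\mu_t)\,g_t-a_tr_t .$$
Passing from $\tilde h_t$ to $f_t$ does not lower the cost, and it changes the bias by at most $2\delta_{cal}$. The two bounds follow because $b_t/\tau_t\le1/(1-\mu_t)$ and $a_t/\tau_t\le1/\mu_t$. ∎

*Proof of Proposition 1.* If $g_1(h_1)\le\tau_2$, apply Lemma 3 with $\delta_{cal}=0$.

Conversely, let $(f_1,f_2)$ be admissible. Calibration of $f_2$ gives
$$\mu_2\bigl(1-c_{fn}(f_2)\bigr)=\mathbb E[f_2\,y]=\mathbb E[f_2^2]\ge(\mathbb E[f_2])^2=\mu_2^2,$$
so $c_{fn}(f_2)\le1-\mu_2$. By (1), the total error of $f_2$ is at most $1$. Then (2) yields $g_1(h_1)\le g_1(f_1)=g_2(f_2)\le\tau_2$. ∎

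## S3 Proof of Approximate Impossibility

*Proof of Theorem 2.* Let $d=\tau_1s_1-\tau_2s_2$ and $d'=\tau'_1s_1-\tau'_2s_2$. For either cost function, the remainder in the last identity of (1) has absolute value at most $M\delta_{cal}$. Hence $|d|,|d'|\le\eta$. Expanding shows that
$$\Delta\,s_1=\tau'_2\,d-\tau_2\,d',\qquad \Delta\,s_2=\tau'_1\,d-\tau_1\,d'.$$
Since $\Delta\ne0$, the triangle inequality gives both bounds. ∎

The bounds are attained when $\delta_{cal}=0$ and $\delta_{cost}$ is small enough that both are at most $1$. Indeed, use the classifiers of Section S1 with $s_1,s_2$ equal to the two bounds. Substitution gives $|d|=|d'|=\delta_{cost}$.

It remains to recover the form stated in [6], which bounds each error rate separately by $L\nu$, with $L=16M^3D^4$ and $\nu$ as below.

**Corollary 1.** *In the setting of Theorem 2, suppose that the entries of $A$ are rational with common denominator $D$ and have absolute value at most $M$. Let*
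$$\nu=\max\Bigl\{\frac{2\delta_{cal}}{1-\mu_1},\ \frac{2\delta_{cal}}{1-\mu_2},\ \delta_{cost}\Bigr\}.$$
*Then $c_{fp}(h_t)+c_{fn}(h_t)\le12M^3D^4\,\nu$ for $t=1,2$.*

*Proof.* Put $k_t=\frac1{1-\mu_t}=1+\frac{\mu_t}{1-\mu_t}$. Both summands are absolute values of entries of $A$, so $k_t\le2M$.

The number $k_t\tau_t=a_t\frac{\mu_t}{1-\mu_t}+b_t$ is an integer multiple of $D^{-2}$, and so is $k_t\tau'_t$. Thus $k_1k_2\Delta$ is a nonzero integer multiple of $D^{-4}$, which gives $1/|\Delta|\le k_1k_2D^4$.

Each of $\tau_1,\tau_2,\tau'_1,\tau'_2$ is an average of weights and so is at most $M$. Theorem 2 now yields
$$s_t\le2MD^4\bigl(k_1k_2\,\delta_{cost}+Mk_2\cdot2k_1\delta_{cal}\bigr)\le2MD^4\,(4M^2+2M^2)\,\nu=12M^3D^4\,\nu .$$
∎
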